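# The Power of Sensitivity Analysis with General Treatment Types and General Matched Sets: Consistency, Efficiency, and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests in matched observational studies are usually compared by their design sensitivity and their Bahadur–Rosenbaum slope. Heng, Chiu and Kang (2024) computed both for matched pairs with general treatments and left larger matched sets open. We first obtain both quantities for the exact worst-case $p$-value in matched sets of any size, with any treatment and outcome type. For bounded scores, we then derive a formula for the power itself. With $I$ matched sets, its error is $O(I^{-1/2})$, uniformly in the significance level and on both sides of the design sensitivity. This rate is optimal. The formula determines the required number of matched sets up to an error that stays bounded as the level tends to zero, whereas the slope gives only the leading term. It also shows that adapting to the best of several tests costs a bounded number of matched sets.

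## 1 Introduction

### 1.1 Background: Measuring the Robustness of a Test to Unmeasured Confounding

A sensitivity analysis reports the largest $p$-value compatible with a given amount of hidden bias. Under a fixed alternative, its power tends to one when the bias is below the *design sensitivity* (Rosenbaum, 2004). In that range the worst-case $p$-value behaves like $\exp(-I\Upsilon/2)$, where $\Upsilon$ is the *Bahadur–Rosenbaum slope* (Rosenbaum, 2015).

Heng, Chiu and Kang (2024), henceforth HCK, derived both measures for pairs with general treatments. For larger sets, Rosenbaum (2024) obtained slopes in block designs with binary treatments, and Zhang, Small and Heng (2024) obtained design sensitivities with continuous treatments and binary outcomes. Recent work carries these measures to tilted, stochastic and multivariate sensitivity analyses (Fogarty, 2025; Lin, Fogarty and Xu, 2026; Frazier, Heng and Zhou, 2026).

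### 1.2 Motivation: Larger Matched Sets and the Limits of First-Order Theory

Two gaps remain. The first concerns the design. In a pair, one allocation of the unmeasured confounder is least favorable at every threshold. In a larger set with doses, the worst allocation can vary with the threshold and need not be a corner of the unit cube. The resulting lack of a closed form is an obstacle that HCK identify in their discussion.

The second gap is present even for pairs. The two measures say when power tends to zero or one, but they do not approximate intermediate power, and they come without error bounds. The closest result is that of Zhao (2019), who found the limit law of the sensitivity value at a fixed level for pairs with binary treatments.

### 1.3 Our Contributions: One Power Formula for General Designs

- First, Theorem 3.1 extends the design sensitivity and slope formulas of HCK to arbitrary matched sets. Set sizes, doses and scores may all be unbounded.
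- Second, Theorem 3.2, our main result, gives the power of the exact sensitivity analysis with error $C/\sqrt I$ at all levels $\alpha<1/2$ at once. If each score depends only on its own set, no smoothness or uniqueness of the worst-case confounder is needed. Ranks across sets require a further condition, which holds for the pair statistics of HCK with twice continuously differentiable score functions.
- Third, Corollary 3.4 gives the required sample size with a bounded additive error, and Theorem 4.1 bounds the cost of adaptivity on the same scale.

**Table 1.** Earlier results and the results of this paper.

| Property | Pairs, binary treatment | Pairs, general treatment | Larger sets, general treatment |
|---|---|---|---|
| Design sensitivity | Rosenbaum (2004) | HCK | Zhang et al. (2024), binary outcomes; Theorem 3.1 |
| Slope | Rosenbaum (2015) | HCK | Theorem 3.1 |
| Power | Zhao (2019), limit at fixed $\alpha$; Theorem 3.2 | Theorem 3.2 | Theorem 3.2 |
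| Sample size with bounded error | Corollary 3.4 | Corollary 3.4 | Corollary 3.4 |

Refinements of Bahadur efficiency are classical for ordinary tests; see Kallenberg (1981) on deficiency and Lambert and Hall (1982) on the lognormality of $p$-values. We also use the classical combination of exponential tilting with the Berry–Esseen theorem (Feller, 1943; Fan, Grama and Liu, 2015), and an inequality of Chen and Shao (2007). The additional difficulty here is a nonsmooth maximization over a nuisance parameter whose dimension grows with $I$.

## 2 Review

### 2.1 Matched Sets and the Sensitivity Model

Matched set $i$ has $n_i$ individuals, with doses $Z_{ij}$ and outcomes $Y_{ij}$. Write $W_i$ for these data. Under Fisher's sharp null and the model of Rosenbaum (1989), the outcomes are fixed and the doses are permuted independently across sets, with probabilities

$$P_{\gamma,u_i}(\pi)\propto\exp\Big\{\gamma\sum_j\phi(Z_{i\pi(j)})u_{ij}\Big\},\qquad u_i\in[0,1]^{n_i}.$$

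Here $\phi$ is a known dose link and $\gamma\ge0$ is the sensitivity parameter.

Let $q_{I,i}(\pi)$ be the score of set $i$ under the permutation $\pi$. It may depend on the other sets through their outcomes and unordered doses. The observed statistic is $T=\sum_iq_{I,i}(\mathrm{id})$, and the exact worst-case $p$-value is

$$p_{\gamma,I}=\max_{u}P_{\gamma,u}\Big\{\sum_iq_{I,i}(\pi_i)\ge T\Big\}.$$

For power calculations the $W_i$ are independent copies of $W$. The power at level $\alpha$ is $\Psi_I(\alpha)=P(p_{\gamma,I}\le\alpha)$. We write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\bar\Phi=1-\Phi$.

### 2.2 Design Sensitivity and Bahadur–Rosenbaum Efficiency for Pairs

HCK study $T_\psi=\sum_i\psi(r^z_{I,i},r^y_{I,i})\,1\{D_i>0\}$. Here $D_i=(Z_{i1}-Z_{i2})(Y_{i1}-Y_{i2})$, and $\psi\ge0$ is a function of the normalized ranks of $|Z_{i1}-Z_{i2}|$ and $|Y_{i1}-Y_{i2}|$.

Let $\psi^*$ be the limiting score, taken to be zero when the outcomes are tied. Put $\delta=|\phi(Z_1)-\phi(Z_2)|$, $\mu=E[\psi^*1\{D>0\}]$ and

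$$\omega(\lambda)=E\log\frac{1+e^{\gamma\delta+\lambda\psi^*}}{1+e^{\gamma\delta}}.\tag{1}$$

HCK assume that $\delta$ and $\nabla\psi$ are bounded, together with nondegeneracy conditions. They show that the design sensitivity solves $\omega'(0)=\mu$, and that below it $\Upsilon=2\sup_{\lambda\ge0}\{\lambda\mu-\omega(\lambda)\}$. They deduce that the ratio of the sample sizes required by two tests tends to $\Upsilon_2/\Upsilon_1$ as $\alpha\to0$.

They also use the scale $\overline\Gamma=Ee^{\gamma\delta}$. On that scale the analysis is run at the random value $\gamma_I$ solving $I^{-1}\sum_ie^{\gamma_I\delta_i}=\overline\Gamma$.

## 3 A General Framework for the Power of a Sensitivity Analysis

All proofs are in Appendix A.

### 3.1 Design Sensitivity and Efficiency Beyond Pairs: Formulas

For a set $w$ with scores $q$, define

$$G(\lambda;w,q)=\max_{u}\frac1\lambda\log\sum_\pi P_{\gamma,u}(\pi)e^{\lambda q(\pi)},\qquad\lambda>0.$$

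Let $G(0;w,q)$ be its limit at zero, which is the worst-case mean. Given limiting scores $q^*(\pi;w)$, put

$$\mu=Eq^*(\mathrm{id};W),\qquad g_\gamma(\lambda)=EG(\lambda;W,q^*),\qquad\omega(\lambda)=\lambda g_\gamma(\lambda).$$

For $T_\psi$ this agrees with (1). Computing $g_\gamma$ requires maximizing over only one set at a time.

**Theorem 3.1 (Consistency and Efficiency for General Matched Sets).** *Suppose that $E\max_\pi|q^*(\pi;W)|<\infty$, that $\mu<E\max_\pi q^*(\pi;W)$, and that*

$$I^{-1}\sum_i\max_\pi|q_{I,i}(\pi)-q^*(\pi;W_i)|\to0\quad\text{a.s.}$$

*Let $\gamma_I\to\gamma$ a.s.*

*(i) Almost surely,*

$$-\frac2I\log p_{\gamma_I,I}\to\Upsilon=2\sup_{\lambda\ge0}\lambda\{\mu-g_\gamma(\lambda)\}.$$

*(ii) At any fixed level, the power tends to one if $g_\gamma(0)<\mu$ and to zero if $g_\gamma(0)>\mu$. The map $\gamma\mapsto g_\gamma(0)$ is continuous and nondecreasing. Hence a unique root $\gamma_*$ of $g_\gamma(0)=\mu$ is the design sensitivity.*

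*(iii) A unique root exists if $g_0(0)<\mu$ and $q^*(\pi;w)=c_0(w)+\sum_jc_j(w)\phi(Z_{\pi(j)})$.*

The form in (iii) includes every pair statistic when $\delta>0$, as well as dose-weighted sums of outcomes or outcome ranks in larger sets. For $T_\psi$, the Glivenko–Cantelli theorem shows that continuity of $\psi$ suffices for the convergence of the scores. Thus Theorem 3.1 contains both formulas of HCK.

### 3.2 Uniform Power: Concept and Formula

Fix $\gamma$ and write $g=g_\gamma$. The following conditions involve a single constant $M\ge1$.

**Condition 1 (Bounded Scores).** The scores are $q_{I,i}(\pi)=q(\pi;W_i,r_{I,i})$, where $q$ takes values in $[0,1]$ and is $M$-Lipschitz in its last argument. The ranks are

$$r_{I,i}=I^{-1}\sum_lk(W_l,W_i)\in[0,1]^d,\qquad d\le M.$$

Each coordinate of $k(w',w)$ has the form $\kappa(w',s(w))$, with $s$ real-valued and $\kappa(w',\cdot)$ nondecreasing into $[0,1]$. Permuting doses within a set does not change $k$.

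Ordinary ranks correspond to $\kappa(w',x)=1\{s(w')\le x\}$. The limiting ranks are $r(w)=Ek(W,w)$, and $q^*(\pi;w)=q(\pi;w,r(w))$.

**Condition 2 (Nondegeneracy).** We have $g(M)\ge\mu+1/M$. Also, with probability at least $1/M$, the set $W$ is *regular*, meaning that

$$n\le M,\qquad\gamma\max_{j,j'}|\phi(Z_j)-\phi(Z_{j'})|\le M,\qquad\max_\pi q^*-\min_\pi q^*\ge1/M.$$

Condition 2 holds for some $M$ whenever $\mu<E\max_\pi q^*$. It implies that $\lambda\{\mu-g(\lambda)\}$ has a unique maximizer $\lambda_0\in[0,M)$; see Lemma A.3. At and above the design sensitivity, $\lambda_0=0$. Define

$$h(\lambda;w,r)=q(\mathrm{id};w,r)-G\{\lambda;w,q(\cdot\,;w,r)\}.$$

**Condition 3 (Smoothness in the Ranks, on Average).** There is a vector $\dot h(w)$ with $|\dot h|\le M$ such that $E\varpi(W,x)\le Mx$ for all $x>0$, where

$$\varpi(w,x)=\sup\frac{|h(\lambda;w,r)-h(\lambda;w,r(w))-\dot h(w)\cdot\{r-r(w)\}|}{|r-r(w)|}.$$

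The supremum is over $\lambda\in[0,M]$ and $r\in[0,1]^d$ with $|\lambda-\lambda_0|\le x$ and $0<|r-r(w)|\le x$.

Finally, put

$$\xi(w)=h(\lambda_0;w,r(w))+E\{\dot h(W)\cdot k(w,W)\},\qquad v^2=\operatorname{Var}\xi(W),$$

$$m(a)=\inf_{\lambda>0}\Big\{g(\lambda)+\frac{a^2}{2\lambda}\Big\}.$$

The function $m$ inverts the worst-case Chernoff exponent, so $m(z_\alpha/\sqrt I)$ acts as a critical value for $T/I$. The variance $v^2$ accounts for the randomness of both the statistic and its critical value.

**Theorem 3.2 (Uniform Power Formula).** *Suppose that Conditions 1–3 hold and $v\ge1/M$. There is a constant $C$, depending only on $M$, such that for every $I$,*

$$\sup_{0<\alpha<1/2}\left|\Psi_I(\alpha)-\Phi\left(\frac{\sqrt I\,\{\mu-m(z_\alpha/\sqrt I)\}}{v}\right)\right|\le\frac C{\sqrt I}.\tag{2}$$

*In general, no approximation that is continuous in $\alpha$ has error $o(I^{-1/2})$.*

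**Proposition 3.3 (Scope of the Power Formula).** *Under Conditions 1 and 2, Condition 3 holds, after enlarging its constant, in each of the following cases.*

*(a) The scores do not depend on $r$.*

*(b) The scores have bounded continuous second derivatives in $r$, and for each $w$ a single $u$ attains the maximum in $G$ for all $\lambda$ and $r$. This includes $T_\psi$ with $\psi\in C^2([0,1]^2)$.*

*(c) The scores are $q=\psi(r)q^\circ(\pi;w)$, with $\psi\in C^2([0,1]^d)$ positive and $q^\circ\in[0,1]$, and the right derivative of $\omega$ satisfies $\omega'(\lambda)-\omega'(\lambda_0)=O(|\lambda-\lambda_0|)$.*

*For $T_\psi$ as in (b), suppose also that $\gamma\le M$, $\delta\le M$ and $E\delta\ge1/M$. Then Theorem 3.2 holds on the $\overline\Gamma$-scale, with $\xi(w)$ replaced by*

$$\xi(w)+e^{\gamma\delta(w)}\,\frac{\partial_\gamma g_\gamma(\lambda_0)}{E(\delta e^{\gamma\delta})}.$$

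Case (a) allows any design. It covers within-set rank statistics, M-statistics with a fixed scale, and permutation $t$-statistics, provided their scores are bounded.

The difference $\xi(w)-q^*(\mathrm{id};w)$ is unchanged when doses are permuted. Therefore

$$v^2\ge E\operatorname{Var}\{q^*(\mathrm{id};W)\mid\text{outcomes, unordered doses}\},$$

and this lower bound does not involve $\gamma$. When it is positive, (2) holds in cases (a) and (b) uniformly over any bounded range of $\gamma$.

Formula (2) has several consequences.

- For fixed $\alpha$, we have $m(z_\alpha/\sqrt I)\to g(0)$, which recovers the design sensitivity.
- For $\alpha=e^{-Iy/2}$ with $y>0$, the power tends to one if $y<\Upsilon$ and to zero if $y>\Upsilon$, which recovers the slope.
- At $\gamma=\gamma_*$, a case the first-order theory leaves undecided, the power tends to $\Phi\{-z_\alpha\sqrt{2g'(0+)}/v\}$.
- The sensitivity value is at least $\gamma$ exactly when $p_{\gamma,I}\le\alpha$. So (2) also approximates its distribution in general matched sets, a setting that Zhao (2019) left for future work.

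### 3.3 Required Sample Size: Formulas

Let $I(\alpha,\beta)$ be the smallest number of matched sets from which onward the power is at least $\beta$.

**Corollary 3.4 (Sample Size with Bounded Error).** *In the setting of Theorem 3.2, suppose that $\Upsilon>0$ and $\beta\in(1/2,1)$. Put $\tau=v\lambda_0/\sqrt\Upsilon$. Let $I^\circ$ be the unique real $I$ at which the approximation in (2) equals $\beta$. Then, for all $\alpha<1/2$,*

$$|I(\alpha,\beta)-I^\circ|\le\frac C{\sqrt\Upsilon},\qquad\left|I(\alpha,\beta)-\frac{\{z_\alpha+\tau\Phi^{-1}(\beta)\}^2}{\Upsilon}\right|\le\frac C\Upsilon,\tag{3}$$

*where $C$ depends only on $M$ and $\beta$.*

For two fixed tests, (3) gives, as $\alpha\to0$,

$$\frac{I_1(\alpha,\beta)}{I_2(\alpha,\beta)}=\frac{\Upsilon_2}{\Upsilon_1}\left\{1+\frac{2(\tau_1-\tau_2)\Phi^{-1}(\beta)}{z_\alpha}+O(z_\alpha^{-2})\right\}.$$

The leading factor is the relative efficiency of HCK. When $\tau_1\ne\tau_2$, it is approached only at rate $1/\sqrt{\log(1/\alpha)}$. When the slopes are equal, the test with the smaller $\tau$ saves a number of matched sets that grows without bound.

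## 4 An Adaptive Test with a Bounded Cost in Sample Size

Given $J\ge2$ statistics, reject when the smallest of their exact worst-case $p$-values is at most $\alpha/J$. This Bonferroni rule has level $\alpha$ at every sample size. That such a rule attains the best slope goes back to Berk and Jones (1978); Rosenbaum (2012) and HCK develop adaptive sensitivity analyses of this kind. Corollary 3.4 gives a finer guarantee for its sample size $I_{\mathrm{ad}}(\alpha,\beta)$.

**Theorem 4.1 (Cost of Adaptivity).** *If statistic $j$ satisfies the assumptions of Corollary 3.4, then for all $\alpha<1/2$,*

$$I_{\mathrm{ad}}(\alpha,\beta)\le I_j(\alpha,\beta)+\frac{C\log J}{\Upsilon_j},$$

*where $C$ depends only on $M$ and $\beta$.*

**Remark 4.2.** Exact $p$-values matter here. For $T_\psi$ below its design sensitivity, the usual normal approximation has slope $\{\mu-\omega'(0)\}^2/\omega''(0)$. By (1), $\omega''$ is strictly decreasing on $[0,\infty)$, so this slope is strictly smaller than $\Upsilon$.

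## 5 Discussion: Extensions and Future Directions

A closed form for the worst-case $p$-value is not needed to study its power. The one-set function $g$ and the variance $v^2$ determine the power to the best possible order.

There are three limitations. Theorem 3.2 requires bounded scores, although Theorem 3.1 does not. Condition 3 can fail for ranks across sets when different confounder allocations tie with positive probability, and we claim only Theorem 3.1 in that case. Finally, we have not evaluated the constant $C$ or studied the numerical accuracy of (2).

## Appendix A: Proofs

Given the data, let $S=\sum_iq_{I,i}(\pi_i)$. Let $\mathcal P$ be the class of laws under which the $\pi_i$ are independent and each follows a mixture of the laws $P_{\gamma,u_i}$. Every member of $\mathcal P$ is a mixture of the product laws $P_{\gamma,u}$, so

$$p_{\gamma,I}=\max_{P\in\mathcal P}P(S\ge T).$$

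For $\lambda\ge0$, put

$$\Lambda_P(\lambda)=\log E_Pe^{\lambda S},\qquad\bar G(\lambda)=I^{-1}\sum_iG(\lambda;W_i,q_{I,i}),\qquad\Lambda(\lambda)=I\lambda\bar G(\lambda)=\max_{P\in\mathcal P}\Lambda_P(\lambda).$$

Tilting $P$ by $\lambda$ means reweighting it by $e^{\lambda S-\Lambda_P(\lambda)}$. The sets remain independent, and $S$ then has mean $\Lambda_P'(\lambda)$ and variance $\Lambda_P''(\lambda)$.

### A.1: Proof of Theorem 3.1

**Lemma A.1.** *If $\lambda t-\Lambda(\lambda)$ has a local maximum at $\hat\lambda>0$, then some $P\in\mathcal P$ satisfies $\Lambda_P(\hat\lambda)=\Lambda(\hat\lambda)$ and $\Lambda_P'(\hat\lambda)=t$.*

*Proof.* The number $t$ lies between the one-sided derivatives of $\Lambda$ at $\hat\lambda$. By Danskin's theorem, these equal $\Lambda'_{u^-}(\hat\lambda)$ and $\Lambda'_{u^+}(\hat\lambda)$ for two allocations $u^\pm$ that attain $\Lambda(\hat\lambda)$.

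Both allocations maximize the moment generating function of every set at $\hat\lambda$. Mix them independently in each set, with weights $1-s$ and $s$. The value at $\hat\lambda$ is unchanged, and the derivative is $(1-s)\Lambda'_{u^-}(\hat\lambda)+s\Lambda'_{u^+}(\hat\lambda)$. Choose $s$ to make this equal to $t$. ∎

*Proof of Theorem 3.1.* The function $G$ is continuous and nondecreasing in $\lambda$. It is also continuous and nondecreasing in $\gamma$, because $\gamma u$ ranges over $[0,\gamma]^n$. It is 1-Lipschitz in $q$ for the maximum norm, and it tends to $\max_\pi q$ as $\lambda\to\infty$. By dominated convergence, $g_\gamma(\lambda)$ is jointly continuous and tends to $E\max_\pi q^*$.

Apply the strong law at rational $(\lambda,\gamma)$ and use monotonicity. Almost surely, $\bar G$, computed at $\gamma_I$, converges to $g_\gamma$ uniformly on compact intervals, and $T/I\to\mu$.

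The ranges $b_i$ of the scores $q_{I,i}$ satisfy $\sum_ib_i=O(I)$ and $\max_ib_i=o(I)$. Hence $S$ has variance at most $\sum_ib_i^2=o(I^2)$ under every product law.

If $g_\gamma(0)>\mu$, Chebyshev's inequality under the allocation with the largest mean gives $p_{\gamma_I,I}\to1$. In this case $\Upsilon=0$.

Now suppose that $g_\gamma(0)\le\mu$. Markov's inequality gives $p_{\gamma_I,I}\le e^{\Lambda(\lambda)-\lambda T}$ for every $\lambda\ge0$, so the lower limit in (i) is at least $\Upsilon$.

For the upper limit, choose $L$ with $g_\gamma(L)>\mu$, and let $0<\epsilon<g_\gamma(L)-\mu$. Put $t=T+\epsilon I$. Eventually $\bar G(0)<t/I<\bar G(L)$, so $\lambda t-\Lambda(\lambda)$ is maximized at some $\hat\lambda\in(0,L)$. Tilt the law from Lemma A.1 by $\hat\lambda$. Chebyshev's inequality gives

$$p_{\gamma_I,I}\ge P(|S-t|\le\epsilon I)\ge\{1-o(1)\}\exp\{\Lambda(\hat\lambda)-\hat\lambda t-L\epsilon I\}.$$

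Since $\hat\lambda t-\Lambda(\hat\lambda)\le I\{\Upsilon/2+L\epsilon+o(1)\}$, letting $\epsilon\to0$ proves (i). If $g_\gamma(0)<\mu$, continuity gives $\Upsilon>0$, which completes (ii).

For (iii), write $\theta=\gamma u$ and consider a set with nonconstant scores. Such sets have positive probability. The derivative of the mean score in the direction $(c_1,\dots,c_n)$ of $\theta$ is the variance of the score, which is positive.

Adding a constant to all coordinates of $\theta$ does not change the law. Such a shift moves any point of $[0,\gamma]^n$ into the interior of $[0,\gamma']^n$ when $\gamma'>\gamma$. Thus $g_\gamma(0)$ is strictly increasing. Taking $\theta$ to be a large multiple of $(c_1,\dots,c_n)$, suitably shifted, shows that $g_\gamma(0)\to E\max_\pi q^*>\mu$ as $\gamma\to\infty$. ∎

### A.2: Proof of Theorem 3.2

Put $L=M$. Below, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line. By enlarging $C$ in (2), we may assume that $I$ exceeds any such constant.

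The first lemma locates the exact critical value. For $z>0$, define

$$B(z)=\min_{0<\lambda\le L}\frac{\Lambda(\lambda)+z^2/2}{\lambda}.$$

**Lemma A.2.** *Suppose that the scores lie in $[0,1]$, that $\Lambda_P''\ge cI$ on $[0,L]$ for all $P\in\mathcal P$, and that $T/I\le\bar G(L)-c$. There is a constant $A$ such that, for large $I$ and all $z>0$,*

$$T\ge B(z)+A\ \Rightarrow\ p_{\gamma,I}\le\bar\Phi(z),\qquad T\le B(z)-A\ \Rightarrow\ p_{\gamma,I}>\bar\Phi(z).$$

*Proof.* **Step 1: a single law.** Fix $P\in\mathcal P$ and $\lambda\in(0,L]$. Put

$$t=\Lambda_P'(\lambda),\qquad\sigma^2=\Lambda_P''(\lambda),\qquad R=\sqrt{2\{\lambda t-\Lambda_P(\lambda)\}}.$$

Let $A=15e^{L/2}$, and take $I$ large enough that $\sigma\ge A$. We claim that

$$P(S\ge t+A)\le\bar\Phi(R)<P(S\ge t-A).\tag{4}$$

Let $N$ be standard normal, and put $\Theta(x)=E[e^{-xN};N\ge0]=e^{x^2/2}\bar\Phi(x)$. On $(0,\infty)$, $\Theta$ decreases, while $x\Theta(x)$ increases and is at most one.

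Since the scores have range at most one, $|\Lambda_P'''|\le\Lambda_P''$. The identity $R^2=2\int_0^\lambda s\Lambda_P''(s)\,ds$ then gives $e^{-\lambda/2}\le R/(\lambda\sigma)\le e^{\lambda/2}$. Hence

$$e^{-\lambda/2}\Theta(\lambda\sigma)\le\Theta(R)\le e^{\lambda/2}\Theta(\lambda\sigma).\tag{5}$$

Write $X=S-t$, and let $\tilde E$ denote expectation after tilting by $\lambda$. Then

$$P(X\ge y)=e^{-R^2/2}\,\tilde E[e^{-\lambda X};X\ge y].$$

By the Berry–Esseen theorem, $|\tilde Ef(X)-Ef(\sigma N)|\le2/\sigma$ whenever $f$ has total variation at most two. Also $P(0\le\sigma N<A)\ge A/(5\sigma)=3e^{L/2}/\sigma$.

Put $\Theta_A=E[e^{-\lambda(\sigma N-A)};\sigma N\ge A]$, so that $\Theta_A\le1/(\lambda\sigma)$. Splitting $\Theta(\lambda\sigma)$ at $\sigma N=A$ and using (5), we get

$$\Theta(R)\ge e^{-\lambda/2}e^{-\lambda A}\Big(\Theta_A+\frac{3e^{L/2}}\sigma\Big)\ge e^{-\lambda A}\Big(\Theta_A+\frac2\sigma\Big)\ge\tilde E[e^{-\lambda X};X\ge A].$$

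In the other direction,

$$\tilde E[e^{-\lambda X};X\ge-A]\ge\tilde E[e^{-\lambda\max(X,0)};X\ge-A]\ge\Theta(\lambda\sigma)+\frac{3e^{L/2}-2}\sigma.$$

The right side exceeds $\Theta(R)$, because (5) gives $\Theta(R)\le\Theta(\lambda\sigma)+e^{L/2}/(2\sigma)$. This proves (4), which remains true for any larger $A$.

**Step 2: the first implication.** Suppose that $T\ge B(z)+A$, and fix $P\in\mathcal P$. Let $\lambda$ minimize $\{\Lambda_P(\lambda)+z^2/2\}/\lambda$ on $(0,L]$, with minimum $t\le B(z)$.

If $\lambda<L$, then $t=\Lambda_P'(\lambda)$ and $R=z$, so (4) applies. If $\lambda=L$, tilting by $L$ and the same Berry–Esseen bound give

$$P(S\ge t+A)\le e^{-z^2/2-LA}\,\frac{1/L+2}{\sqrt{cI}}.$$

Since $I\ge T\ge B(z)\ge z^2/(2L)$, we have $\Theta(z)\ge c/\sqrt I$. The display is therefore at most $\bar\Phi(z)$ once the constant $A$ is large enough.

**Step 3: the second implication.** Suppose that $T\le B(z)-A$. The function $B$ is continuous and increasing, with $B(0+)=I\bar G(0)<I\bar G(L)$. For large $I$ we also have $T+A<I\bar G(L)$. So some $z'\in(0,z]$ satisfies

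$$T+A\le B(z')<I\bar G(L).$$

The minimizer $\hat\lambda$ in $B(z')$ is then less than $L$. It maximizes $\lambda B(z')-\Lambda(\lambda)$, with maximum $z'^2/2$. Lemma A.1 supplies a law with $t=B(z')$ and $R=z'$. By (4), $p_{\gamma,I}>\bar\Phi(z')\ge\bar\Phi(z)$. ∎

Next, for $a>0$, let $m_L(a)$ be the minimum of $g(\lambda)+a^2/(2\lambda)$ over $(0,L]$, and let $\lambda_a$ attain it.

**Lemma A.3.** *The points $\lambda_0$ and $\lambda_a$ are unique. For $\lambda\in(0,L]$,*

$$g(\lambda)+\frac{a^2}{2\lambda}\ge m_L(a)+c(\lambda-\lambda_a)^2,\qquad|\lambda_a-\lambda_0|\le C|m_L(a)-\mu|.$$

*The difference quotients of $g$ on $[0,L]$ lie in $[c,1]$.*

*Proof.* In a regular set, every permutation has probability at least $c$ under every $u$ and every tilt in $[0,L]$. The tilted variance of the score is therefore at least $c$. Taking the maximum over $u$ preserves this strong convexity, and the other sets contribute convex functions. So $\omega$ is $c$-strongly convex on $[0,L]$. Also $\lambda\{\mu-g(\lambda)\}<0$ for $\lambda\ge L$, so $\lambda_0$ is unique and less than $L$.

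The function $\omega(\lambda)+a^2/2-\lambda m_L(a)$ is nonnegative on $[0,L]$ and vanishes at $\lambda_a$. It is therefore at least $c(\lambda-\lambda_a)^2$. Dividing by $\lambda\le L$ gives the first inequality.

The points $\lambda_a$ and $\lambda_0$ minimize $\omega(\lambda)-\lambda y$ on $[0,L]$ for $y=m_L(a)$ and $y=\mu$, respectively. Strong convexity makes this minimizer Lipschitz in $y$, which gives the second inequality.

Finally, $\omega(\lambda)-c\lambda^2$ is convex and vanishes at zero, so $g(\lambda)-c\lambda$ is nondecreasing. For one set, let $\ell_u$ be the cumulant generating function of the score. Then

$$G(\lambda)=\max_u\int_0^1\ell_u'(s\lambda)\,ds,\qquad0\le\ell_u''\le1,\qquad|\ell_u'''|\le1.\tag{6}$$

Hence $G$, and therefore $g$, is 1-Lipschitz. ∎

Write $\nu_If=I^{-1}\sum_if(W_i)-Ef(W)$. A superscript $(i)$ means that $W_i$ has been replaced by an independent copy.

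**Lemma A.4.** *There are statistics $V\ge0$ and $U$ satisfying*

$$|V-V^{(i)}|\le\frac CI,\qquad EV^4+EU^2\le\frac C{I^2},\qquad E(U-U^{(i)})^2\le\frac C{I^3}.\tag{7}$$

*The variable $\varepsilon=\nu_I\xi+U$ satisfies $|\varepsilon|\le CV$ and, for all $\lambda\in[0,L]$,*

$$\big|T/I-\bar G(\lambda)-\{\mu-g(\lambda)\}-\varepsilon\big|\le CV(|\lambda-\lambda_0|+V).\tag{8}$$

*On an event $\{V\le c\}$, the hypotheses of Lemma A.2 hold.*

*Proof.* We use the following fact. If $f(w,\cdot)$ is nondecreasing with values in $[0,1]$, then

$$E\sup_x|\nu_If(\cdot,x)|\le C/\sqrt I.\tag{9}$$

To see this, write $f(w,x)=\int_0^11\{y<f(w,x)\}\,dy$. The sets $\{(w,y):y<f(w,x)\}$ are nested in $x$, so they have Vapnik–Chervonenkis dimension at most one. The standard maximal inequality for such classes and Jensen's inequality give (9).

Write $h_\lambda(w)=h(\lambda;w,r(w))$, and let $\partial_\lambda$ denote the right derivative. Define

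$$V=\sum_\kappa\sup_x|\nu_I\kappa(\cdot,x)|+\sup_{\lambda\le L}|\nu_I\partial_\lambda h_\lambda|+\sup_x|\nu_I\varpi(\cdot,x)|+|\nu_Ih_{\lambda_0}|+|\nu_I1\{\text{regular}\}|,$$

where the sum is over the coordinates of $k$.

By (6), $G(\lambda)+\lambda^2/2$ is convex. Thus $\partial_\lambda G+\lambda$ is bounded and nondecreasing, even where the maximizing $u$ changes. The function $\varpi(w,\cdot)$ is also bounded and nondecreasing. So (9) gives $EV\le C/\sqrt I$. Changing one observation changes $V$ by at most $C/I$, and McDiarmid's inequality gives $EV^4\le C/I^2$.

The ranks satisfy

$$r_{I,i}-r(W_i)=\nu_Ik(\cdot,W_i),\qquad|r_{I,i}-r(W_i)|\le V.\tag{10}$$

Put $x=|\lambda-\lambda_0|+V$. By Condition 3, the sample mean of $\varpi(\cdot,x)$ is at most $Mx+V$. Therefore

$$T/I-\bar G(\lambda)=I^{-1}\sum_ih_\lambda(W_i)+I^{-1}\sum_i\dot h(W_i)\cdot\nu_Ik(\cdot,W_i)+O(Vx).$$

The first average equals $\mu-g(\lambda)+\nu_Ih_{\lambda_0}+O(V|\lambda-\lambda_0|)$. The second is $O(V)$.

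Let $f(w',w)=\dot h(w)\cdot k(w',w)$, and let $f^\circ$ be $f$ centered in each argument. The second average equals

$$\nu_I\{Ef(\cdot,W)\}+U,\qquad U=I^{-2}\sum_{l,i}f^\circ(W_l,W_i).$$

This proves (8) and $|\varepsilon|\le CV$.

The diagonal of $U$ is $O(1/I)$, and terms belonging to distinct unordered pairs are uncorrelated. Hence $EU^2\le C/I^2$. Given $W_i$ and its copy, $I^2(U-U^{(i)})$ is a bounded term plus a sum of $I-1$ independent, centered, bounded variables. This completes (7).

When $V$ is small, at least $I/(2M)$ sets are regular, and their actual scores have range at least $1/(2M)$. As in Lemma A.3, this gives $\Lambda_P''\ge cI$ on $[0,L]$ for all $P\in\mathcal P$. Finally, (8) gives $T/I-\bar G(L)\le-1/M+CV$. ∎

*Proof of Theorem 3.2.* Put $a=z_\alpha/\sqrt I$. The values $m(a)$ and $m_L(a)$ agree unless both are at least $g(L)\ge\mu+1/M$. In that case either value makes the normal probability in (2) at most $C/\sqrt I$. So it suffices to prove (2) with $m_L$ in place of $m$.

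Let $x=m_L(a)-\mu$. We have

$$\frac{T-B(z_\alpha)}I=\max_{0<\lambda\le L}\Big\{\frac TI-\bar G(\lambda)-\frac{a^2}{2\lambda}\Big\}.$$

Evaluate the right side at $\lambda_a$. By (8) and Lemma A.3, it is at least $\varepsilon-x-CV(|x|+V)$. The same results bound it above by

$$\varepsilon-x+CV(|x|+V)+\max_{y\ge0}(CVy-cy^2).$$

The last term is $O(V^2)$. Also $|x|\le|\varepsilon-x|+CV$. Thus, on $\{V\le c\}$ with $c$ small enough,

$$\left|\frac{T-B(z_\alpha)}I-(\varepsilon-x)\right|\le\frac12|\varepsilon-x|+CV^2.$$

Put $\eta=C(V^2+1/I)$ with $C$ large. On the same event, Lemma A.2 gives

$$\{\varepsilon-\eta\ge x\}\subseteq\{p_{\gamma,I}\le\alpha\}\subseteq\{\varepsilon+\eta\ge x\}.\tag{11}$$

Neither $\varepsilon$ nor $\eta$ depends on $\alpha$, and $P(V>c)\le C/I^2$.

We now apply Theorem 2.1 of Chen and Shao (2007). Let $\zeta_i$ be centered functions of the independent $W_i$, and suppose that $\zeta=\sum_i\zeta_i$ has variance one. Their theorem implies that, for any statistic $\Delta$,

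$$\sup_y|P(\zeta+\Delta\le y)-\Phi(y)|\le6.1\sum_iE|\zeta_i|^3+E|\zeta\Delta|+\sum_iE|\zeta_i(\Delta-\Delta^{(i)})|.$$

Take $\zeta_i=\{\xi(W_i)-E\xi\}/(v\sqrt I)$ and $\Delta=\sqrt I(U\pm\eta)/v$. Then $|\zeta_i|\le C/\sqrt I$. By (7),

$$E\Delta^2\le C/I,\qquad E(\Delta-\Delta^{(i)})^2\le C/I^2.$$

The Cauchy–Schwarz inequality bounds the right side of the Chen–Shao inequality by $C/\sqrt I$. Combining this with (11) proves (2).

For optimality, take the sign test for pairs, with $\gamma=0$, no ties, and $1/2<P(D>0)<1$. Its $p$-value is a strictly decreasing function of a binomial count. For large $I$, the mode of that count produces a jump of $\Psi_I$ of order $I^{-1/2}$ at a level below $1/2$. Any continuous approximation has uniform error at least half this jump. ∎

### A.3: Proof of Proposition 3.3

In case (a), take $\dot h=0$.

In case (b), the maximum in (6) is attained at a fixed $u$. Differentiating under the integral shows that $\nabla_rh$ is bounded and Lipschitz in $(\lambda,r)$, uniformly in $w$. Take $\dot h=\nabla_rh(\lambda_0;w,r(w))$. For $T_\psi$, the fixed allocation is the one that maximizes the probability of $D>0$.

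In case (c), let $\ell(t)=tG(t;w,q^\circ)$, which is convex, and write $\ell'$ for its right derivative. As a function of $y=\psi(r)$, $h$ has right derivative $q^\circ(\mathrm{id})-\ell'(\lambda y)$. Put $\psi^*=\psi(r(w))$ and

$$\dot h=\{q^\circ(\mathrm{id})-\ell'(\lambda_0\psi^*)\}\nabla\psi(r(w)).$$

Because $\psi$ is bounded away from zero, every $\lambda y$ relevant to $\varpi(w,x)$ lies in $[\lambda_-\psi^*,\lambda_+\psi^*]$, where $\lambda_\pm=\max(\lambda_0\pm Cx,0)$. Hence

$$\varpi(w,x)\le Cx+C\psi^*\{\ell'(\lambda_+\psi^*)-\ell'(\lambda_-\psi^*)\}.$$

The expectation of the right side is $Cx+C\{\omega'(\lambda_+)-\omega'(\lambda_-)\}=O(x)$.

For the $\overline\Gamma$-scale, add $|\nu_I\delta|+|\nu_Ie^{\gamma\delta}|+|\nu_I(\delta e^{\gamma\delta})|$ to $V$. On $\{V\le c\}$, the map $t\mapsto I^{-1}\sum_ie^{t\delta_i}$ has derivative at least $1/(2M)$ for $t\ge0$. Thus $|\gamma_I-\gamma|\le CV$, and Taylor's formula gives

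$$\gamma_I-\gamma=-\frac{\nu_Ie^{\gamma\delta}}{E(\delta e^{\gamma\delta})}+O(V^2).$$

For pairs with bounded $\delta$, $h$ has bounded second derivatives in $(\lambda,r,\gamma)$ on bounded ranges. Treat $\gamma_I$ as one more coordinate of $r_{I,i}$. Then (10) holds up to a constant factor and an $O(V^2)$ remainder, which (8) absorbs. The rest of the proof is unchanged, and the new coordinate contributes the stated term to $\xi$. ∎

### A.4: Proofs of Corollary 3.4 and Theorem 4.1

Constants may now also depend on $\beta$. Write $\rho=\sqrt\Upsilon$, $z=z_\alpha$ and $b=\Phi^{-1}(\beta)>0$. Note that $\rho^2\le2L$.

*Proof of Corollary 3.4.* The definition of $\Upsilon$ gives $m(\rho)=\mu$ and $\lambda_\rho=\lambda_0$. For $0<a\le\rho$, we have $m(a)=m_L(a)$ and $\lambda_a<L$.

Since the minimizer is unique, $m'(a)=a/\lambda_a$. Optimality of $\lambda_a$ and the bounds on the difference quotients of $g$ give $c\le a^2/(2\lambda_a^2)\le1$. Together with Lemma A.3, this yields

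$$c\le m'(a)\le C,\qquad|m'(a)-m'(\rho)|=\frac{|m'(a)(\lambda_0-\lambda_a)+a-\rho|}{\lambda_0}\le\frac{C(\rho-a)}\rho.\tag{12}$$

Let $H(y)=y\{\mu-m(z/y)\}$. Theorem 3.2 states that

$$\Psi_I(\alpha)=\Phi\{H(\sqrt I)/v\}+O(I^{-1/2}).$$

For $y\le z/\rho$ we have $H(y)\le0$, with equality at $z/\rho$. For larger $y$, put $a=z/y$. Then (12) gives

$$H'(y)=m(\rho)-m(a)+am'(a)\ge c\rho.$$

So $H(y)=vb$ has a unique root $y_0$, and $I^\circ=y_0^2$.

Let $K$ be a large constant. If $I\ge I^\circ+K/\rho$, then $H(\sqrt I)-vb\ge cK/\sqrt I$. Such an $I$ is large because $\rho$ is bounded, so the power is at least $\beta$.

For the lower bound on $I(\alpha,\beta)$, we may assume that $I^\circ>4K/\rho$, since otherwise it is trivial. Take $I=\lfloor I^\circ-K/\rho\rfloor\ge I^\circ/4$. Then

$$vb-H(\sqrt I)\ge\min(vb,\ cK/\sqrt I),$$

so the power is below $\beta$. This proves the first bound in (3).

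Put $s=\rho y_0-z$. The equation $vb=y_0\int_{z/y_0}^\rho m'(a)\,da$ and (12) give $c\le s\le C$ and

$$vb=\frac{s\rho}{\lambda_0}+O\Big(\frac1{z+s}\Big).$$

Hence $s=\tau b+O\{1/(z+s)\}$, and $\tau\le C$. It follows that

$$\Upsilon I^\circ-(z+\tau b)^2=(s-\tau b)(2z+s+\tau b)=O(1).$$

Since $\rho$ is bounded, the second bound in (3) follows from the first. ∎

*Proof of Theorem 4.1.* The adaptive test rejects whenever test $j$ rejects at level $\alpha/J$. Thus $I_{\mathrm{ad}}(\alpha,\beta)\le I_j(\alpha/J,\beta)$.

Because $e^{x^2/2}\bar\Phi(x)$ is decreasing, $z_{\alpha/J}^2-z_\alpha^2\le2\log J$. Therefore

$$(z_{\alpha/J}+\tau b)^2-(z_\alpha+\tau b)^2\le2\log J+2\tau b\sqrt{2\log J}\le C\log J.$$

Apply (3) at the levels $\alpha$ and $\alpha/J$. ∎
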